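\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{Fundamental Limits of Interaction-Free Covert Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study covert communication over finite-dimensional memoryless channels in which the transmitter selects a classical symbol and the receiver reads it with a quantum probe, using arbitrary adaptive operations and quantum memory. The warden is affected only through classical interaction events, which never occur under the innocent symbol. Classical-quantum channels correspond to a one-dimensional probe. Allowing an unlimited secret key, we determine the order of the number of covert bits in $n$ uses of every such channel, for two kinds of warden. A \emph{noisy} warden can never be certain of an interaction, and his innocent state is not a mixture of his other states. Against him the order is $1$, $\sqrt n$, $\sqrt n\log n$, $n$, or $n^{(3-\theta)/(4-\theta)}$, where $\theta\in[0,1]$ is a rational number defined by a single-letter convex program. The last family lies between $n^{2/3}$ and $n^{3/4}$, and infinitely many of its members occur. A \emph{sharp} warden recognizes each interaction with positive probability, which rules out covert communication over classical-quantum channels. Against him, channels in the last family carry $\Theta(n^{(2-\theta)/(4-\theta)})$ covert bits with no key. Achievability uses the quantum Zeno effect, which survives some kinds of noise of constant strength. The converse holds for all adaptive strategies. We do not determine the leading constants.
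\end{abstract}

\section{Introduction}\label{sec:intro}
Some transmissions are safe only if nobody notices them. In covert communication, Alice must deliver a message to Bob reliably, while a warden Willie remains unable to decide whether she is transmitting or sending an innocent symbol. On Gaussian and discrete memoryless channels this typically limits her to $\Theta(\sqrt n)$ bits in $n$ channel uses \cite{bash13,bloch16,wang16}. This is the square root law (SRL).

Bullock \emph{et al.}~\cite{bullock} found the corresponding limits for classical-quantum channels, where Alice's symbols are classical and Bob and Willie can make any quantum measurement; see also \cite{wangcq}. Suppose that Alice cannot imitate Willie's innocent state by mixing her other symbols. Their results then have two features:
\begin{enumerate}[label=(\Alph*)]
\item If Willie's states lie in the support of his innocent state, the order is $\sqrt n$, or $\sqrt n\log n$ in a special case.
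\item If none of his non-innocent states does, covert communication is impossible.
\end{enumerate}
They ask what quantum resources can add. On the bosonic and depolarizing channels studied in \cite{gagatsos,zlotnick}, shared entanglement adds a factor of $\log n$.

In this paper Alice stays classical and the quantum resource belongs to Bob. He supplies the system on which her symbol acts, as in backscatter communication and quantum reading \cite{pirandola,das}. He may prepare each probe from the outputs that he has already received. Willie's state changes only when the probe interacts with a non-innocent symbol, for example by being absorbed. We call this event a \emph{click}. Unlike in covert sensing \cite{tahmasbi}, the activity to be hidden is Alice's.

We show that both (A) and (B) can then fail by a power of $n$, and we determine exactly when and by how much. Each non-innocent symbol has one of four types, defined by linear algebra in Section~\ref{sec:masked}. The order of the covert throughput is given by the first row of Table~\ref{tab} that applies. The second row is our main result.

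\begin{table}[h]
\centering
\caption{Covert throughput at fixed error probability and covertness level, with unlimited key}\label{tab}
\begin{tabular}{lll}
\toprule
Channel & Noisy warden & Sharp warden\\
\midrule
Some symbol is linear & $\Theta(n)$ & $\Theta(n)$\\
Some symbol is Zeno, least exponent $\theta$ & $\Theta(n^{(3-\theta)/(4-\theta)})$ & $\Theta(n^{(2-\theta)/(4-\theta)})$\\
Some symbol is logarithmic & $\Theta(\sqrt n\log n)$ & impossible (Theorem~\ref{thm:nogo})\\
Some symbol is regular and affects Bob & $\Theta(\sqrt n)$ & impossible\\
No symbol affects Bob & $\mathcal O(1)$ & impossible\\
\bottomrule
\end{tabular}
\end{table}

The underlying effect is interaction-free measurement \cite{ev}. Kwiat \emph{et al.}~\cite{kwiat} used the Zeno effect to detect an absorber in $T$ passes through a lossless interferometer with absorption probability $\mathcal O(1/T)$, and counterfactual communication \cite{salih} builds on their method. Repeating it gives our achievability result for that particular channel, which has $\theta=0$. The same quadratic trade-off appears in the bomb query complexity of Lin and Lin \cite{linlin}. Mitchison and Massar \cite{mitchison} showed that the effect disappears if both alternatives are lossy; see also \cite{wildfeuer}. The closest general result is due to Hasen\"ohrl and Wolf \cite{hw}. For two channels that map a vacuum state to a pure state, they show that interaction-free discrimination is possible exactly when one of the channels is isometric on a subspace that contains the vacuum and on which the channels differ. The optimal interaction probability is then of order $1/T$.

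We make no purity assumption, and this changes the answer. If the innocent channel leaves its environment in a mixed state, Bob can hide his probe from that environment in the same way that Alice hides from Willie. A perturbation of size $s$ causes decoherence of order $s^2$ only, while Alice's symbol acts on it at order $s$. The Zeno effect therefore survives noise that cannot be corrected exactly. A qubit that is spontaneously excited with any fixed probability in $(0,1)$ has $\theta=1$. It carries $\Theta(n^{2/3})$ covert bits against a noisy warden and $\Theta(n^{1/3})$ against a sharp one.

The main technical step is Lemma~\ref{lem:main}. It bounds the relative entropy that one channel use can create, uniformly in the dimension of Bob's memory and with no logarithmic loss. Bounding adaptive protocols one use at a time is standard \cite{bhls,das}. Our proof uses a dual form of Kosaki's variational formula \cite{kosaki}, and it exploits near-equality in data processing in the spirit of \cite{carlen}. Our protocol relies on the duality between approximate error correction and leakage to the environment \cite{beny}. Weakly perturbed code states have been used in metrology \cite{zhou}. The exponent $\theta$ is that of a H\"older error bound for a linear matrix inequality \cite{sturm}.

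Section~\ref{sec:prereq} gives the model and the lemmas. Section~\ref{sec:zeno} proves achievability and the converse for Zeno symbols. Section~\ref{sec:special} treats the other rows of Table~\ref{tab}. Section~\ref{sec:discussion} gives examples and open questions.

\section{Prerequisites}\label{sec:prereq}
\subsection{Notation}
Hilbert spaces are finite-dimensional and logarithms are natural. We write $\ip AB=\Tr[A^\dagger B]$ and $\|A\|=\ip AA^{1/2}$, also for vectors and rectangular matrices. The trace and operator norms are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The projector onto a subspace $F$ is $\Pi_F$. The quantum relative entropy (QRE) $D(\omega\|\sigma)=\Tr[\omega(\log\omega-\log\sigma)]$ is used for positive semi-definite operators of any trace. Identity maps on auxiliary systems are omitted.

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on the channel, and $a\asymp b$ if also $b\lesssim a$. In particular, such constants do not depend on the dimension of Bob's memory. The constants in $\Theta(\cdot)$ may also depend on the error probability and the covertness level.

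\subsection{Channel Model}
Alice's alphabet is $\mathcal X=\{0,1,\ldots,N\}$, and $0$ is innocent. For each $x$ there are completely positive maps $\cN_x^0,\cN_x^1$ from a probe system $P$ to Bob's output system $B$, whose sum $\cN_x$ is trace-preserving. There is also a state $\rho_x$ of Willie's system $W$. If Alice selects $x$ and Bob sends the probe $\phi$, the output on $BW$ is
\begin{equation}\label{eq:model}
\cN_x^0(\phi)\otimes\rho_0+\cN_x^1(\phi)\otimes\rho_x .
\end{equation}
The second term is a click. Its probability is $\Tr[\cN_x^1(\phi)]=\Tr[G_x\phi]$, which defines an operator $0\preceq G_x\preceq I$. The innocent symbol never clicks: $\cN_0^1=0$. Taking $\dim\cH_P=1$ and $\cN_x^0=0$ for $x\ne0$ gives an arbitrary pair of classical-quantum channels to Bob and Willie, as in \cite{bullock}.

We consider the two support conditions of \cite{bullock}. The warden is \emph{noisy} if $\supp\rho_x\subseteq\supp\rho_0$ for all $x$, and $\rho_0$ is not a mixture of $\{\rho_x\}_{x\neq0}$. He is \emph{sharp} if $\supp\rho_x\not\subseteq\supp\rho_0$ for all $x\ne0$.

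\subsection{Covert Communication Scheme and Decoding Reliability}
Alice and Bob share a secret key $k$ of arbitrary finite size. Alice maps $k$ and an independent uniform message $m\in\{1,\ldots,M\}$ to a codeword $\mathbf x(m,k)\in\mathcal X^n$. She receives no feedback, and any private randomness of hers can be included in $k$.

Bob has a quantum memory $R$ of arbitrary finite dimension. Before each channel use, he applies a quantum operation to his memory and the previous output, producing a new memory and the next probe. After $n$ uses he measures everything that he holds and outputs an estimate of $m$. All his operations may depend on $k$. His error probability, averaged over $m$ and $k$, is $P_{\rm e}^{(b)}$.

\subsection{Hypothesis Testing and Covertness Criteria}
Let $Z_t$ equal Alice's symbol if use $t$ clicks, and $0$ otherwise. Willie knows the scheme but not $m$ or $k$. He must distinguish $\rho_0^{\otimes n}$ from
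\begin{equation}
\bar\rho^n=\EE[\rho_{Z_1}\otimes\cdots\otimes\rho_{Z_n}].
\end{equation}
With equal priors, his least error probability is $P_{\rm e}^{(w)}=\frac12-\frac14\|\bar\rho^n-\rho_0^{\otimes n}\|_1$.

Against a noisy warden, we call a scheme \emph{$\delta$-covert} if $D(\bar\rho^n\|\rho_0^{\otimes n})\le\delta$. Against a sharp warden, this QRE is infinite as soon as a click is possible. There we follow \cite[Th.~5]{bullock} and require $P_{\rm e}^{(w)}\ge\frac12-\delta$. In both cases $M^*(n,\epsilon,\delta)$ is the largest $M$ for which a $\delta$-covert scheme has $P_{\rm e}^{(b)}\le\epsilon$. We assume $\delta>0$ and $0<\epsilon<1$, and for a sharp warden also $\epsilon+2\delta<1$.

\subsection{Free and Masked Probes}\label{sec:masked}
Let $V_0:\cH_P\to\cH_B\otimes\cH_E$ be a Stinespring isometry of the innocent channel $\cN_0$, and let $\cC(\phi)=\Tr_B[V_0\phi V_0^\dagger]$ be the state of its environment. For $x\ne0$, define
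\begin{equation}
F_x=\ker G_x,\qquad E_x=\supp\cC(\Pi_{F_x}),\qquad S_x=\{v\in\cH_P:V_0v\in\cH_B\otimes E_x\},
\end{equation}
and $Q_x=I-\Pi_{F_x}$. Probes in $F_x$ are \emph{free}, since they never click. Probes in $S_x\supseteq F_x$ are \emph{masked}: under the innocent symbol, they keep the environment within the subspace that free probes already occupy. Comparing kernels shows that, for a constant $c>0$,
\begin{equation}\label{eq:gaps}
cQ_x\preceq G_x\preceq Q_x,\qquad V_0^\dagger(I-\Pi_{E_x})V_0\succeq c(I-\Pi_{S_x}).
\end{equation}

\begin{defn}[Types of symbols]\label{def:types}
A symbol $x\ne0$ is \emph{linear} if $\cN_x(\phi)\ne\cN_0(\phi)$ for some state $\phi$ on $F_x$. A symbol that is not linear is \emph{Zeno} if $S_x\ne F_x$. Each remaining symbol is \emph{regular} if both of the following hold, and \emph{logarithmic} otherwise:
\begin{enumerate}[label=(\roman*)]
\item $\cN_x(\kb vu)=\cN_0(\kb vu)$ for all $v\in\cH_P$ and $u\in F_x$;
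\item the Kraus operators of $\cN_x$ lie in the linear span of those of $\cN_0$.
\end{enumerate}
\end{defn}

For a Zeno symbol we need to know how well a probe can be masked. For Hermitian $\phi$ and $s\geq0$, let
\begin{align}
d_x(\phi)&=\min\{\|\cC(\phi-\phi')\|:\ \phi'\text{ Hermitian and supported on }F_x\},\label{eq:d}\\
a_x(s)&=\max\{\Tr[Q_x\phi]:\ \phi\succeq0,\ \supp\phi\subseteq S_x,\ \Tr\phi\le1,\ d_x(\phi)\le s\}.\label{eq:a}
\end{align}
The function $d_x$ is a seminorm with $d_x(\phi)\le\|\phi\|_1$, so \eqref{eq:a} is a convex program. Neither quantity depends on the choice of $V_0$.

Taking $\phi=s\kb vv$ for a unit vector $v\in S_x$ orthogonal to $F_x$ gives $s\le a_x(s)\le1$ for $s\le1$. The function $a_x$ is non-decreasing, and it is semi-algebraic by the Tarski--Seidenberg theorem. A positive semi-algebraic function is asymptotic to a constant times a rational power of $s$ as $s\downarrow0$ \cite{bpr}. This justifies the next definition.

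\begin{defn}[Masking exponent]
The masking exponent of a Zeno symbol $x$ is the rational number $\theta_x\in[0,1]$ such that $a_x(s)\asymp s^{\theta_x}$ for $0<s\le1$.
\end{defn}

\subsection{Lemmas and definitions}
\begin{lem}\label{lem:dilation}
Suppose that $x\ne0$ is not linear. After enlarging $\cH_E$, there are a Stinespring isometry $V_x:\cH_P\to\cH_B\otimes\cH_E$ of $\cN_x$ and a projector $Y_x$ on $\cH_E$ such that
\begin{equation}
\cN_x^1(\phi)=\Tr_E[Y_xV_x\phi V_x^\dagger],\qquad V_x\Pi_{F_x}=V_0\Pi_{F_x},\qquad Y_x\Pi_{E_x}=0 .
\end{equation}
\end{lem}

\begin{lem}\label{lem:clicks}
Suppose that the warden is noisy, and let $\bar q=\frac1n\sum_tP(Z_t\ne0)$. Let $\mathcal F_t$ be any finite classical random variable that determines $Z_1,\ldots,Z_{t-1}$. Then
\begin{equation}
n\bar q^{\,2}\lesssim D(\bar\rho^n\|\rho_0^{\otimes n})\lesssim\sum_{t=1}^n\EE\big[P(Z_t\ne0\mid\mathcal F_t)^2\big].
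\end{equation}
\end{lem}
Lemmas~\ref{lem:dilation} and \ref{lem:clicks} are proved in Appendix~\ref{ap:basic}.

\begin{defn}[Gain function]
For a symbol $x\neq0$ that is not linear and $\mu\in[0,1]$, let
\begin{equation}
f_x(\mu)=\begin{cases}\mu^{2/(4-\theta_x)},&x\text{ Zeno},\\ \mu\log(e/\mu),&x\text{ logarithmic},\\ \mu,&x\text{ regular}.\end{cases}
\end{equation}
If no symbol is linear, $f$ denotes whichever $f_x$ is largest near $0$. It is concave and increasing, and $f_x\lesssim f$ for all $x$.
\end{defn}

\begin{lem}\label{lem:main}
Suppose that $x\ne0$ is not linear, and let $0<\mu\le\frac12$. Let $0\preceq\omega\preceq\sigma$ be operators on $RP$ with $\Tr\sigma\le1$ and $\Tr[Q_x\omega]\le\mu$. Then, for every $\tau\succeq\cN_0(\sigma)+\mu\,\cN_x(\omega)$,
\begin{equation}
D(\cN_x(\omega)\|\tau)-D(\omega\|\sigma)\lesssim f_x(\mu).
\end{equation}
\end{lem}
The proof is in Appendix~\ref{ap:regular} for regular symbols and in Appendix~\ref{ap:main} for the others.

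\section{Zeno Laws}\label{sec:zeno}
\subsection{Achievability}
\begin{thm}[Achievability]\label{thm:ach}
Suppose that the channel \eqref{eq:model} has a Zeno symbol with masking exponent $\theta$. For fixed $\epsilon$ and $\delta$ and all sufficiently large $n$,
\begin{align}
\log M^*(n,\epsilon,\delta)&\gtrsim\delta^{\frac1{4-\theta}}\,n^{\frac{3-\theta}{4-\theta}}&&\text{against a noisy warden},\label{eq:achnoisy}\\
\log M^*(n,\epsilon,\delta)&\gtrsim\delta^{\frac2{4-\theta}}\,n^{\frac{2-\theta}{4-\theta}}&&\text{against a sharp warden}.\label{eq:achsharp}
\end{align}
The scheme for \eqref{eq:achsharp} uses no key.
\end{thm}

\begin{IEEEproof}
\textbf{Construction:} Let $x$ be the Zeno symbol. Let $T$ be a large integer and $s=c_0/\sqrt T$, where $c_0$ is a small constant that is fixed below.

We first choose two probes. Let $\phi$ attain $a_x(s)$, and let $\phi'$ attain $d_x(\phi)$. The operator $\cC(\phi')$ is the orthogonal projection of $\cC(\phi)$ onto a fixed subspace. Using a fixed linear right inverse of $\cC$ on that subspace, we may take $\|\phi'\|_1\lesssim1$. Choose a constant $b$ with $b\Pi_{F_x}+\phi'\succeq\Pi_{F_x}$, and define states
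\[
\phi_0\propto b\Pi_{F_x}+\phi',\qquad\phi_1\propto b\Pi_{F_x}+\phi .
\]
Here $F_x\ne\{0\}$, because otherwise $S_x=\{0\}$ as well. The two normalizing factors are of order one, and they differ by $|\Tr\cC(\phi-\phi')|\lesssim s$. Thus $\phi_0$ is free, $\phi_1$ is masked, and
\begin{equation}\label{eq:probes}
\|\cC(\phi_1)-\cC(\phi_0)\|\lesssim s,\qquad a:=\Tr[G_x\phi_1]\asymp s^\theta .
\end{equation}

Both $A_0=\cC(\phi_0)$ and $A_1=\cC(\phi_1)$ are supported on $E_x$, where $A_0$ is bounded below by a positive constant. The matrix $X=\sqrt{A_0}-\sqrt{A_1}$ solves $\sqrt{A_0}X+X\sqrt{A_1}=A_0-A_1$, so $\|X\|\lesssim s$. Hence the root fidelity of $A_0$ and $A_1$ is at least $\Tr[\sqrt{A_0}\sqrt{A_1}]=1-\frac12\|X\|^2$. Let $\psi_0,\psi_1$ purify $\phi_0,\phi_1$ using an ancilla $R'$. By Uhlmann's theorem there is a unitary $U$ on $R'B$ for which $\ip{V_0\psi_0}{UV_0\psi_1}$ is real and
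\begin{equation}\label{eq:uhlmann}
1-\ip{V_0\psi_0}{UV_0\psi_1}\lesssim s^2 .
\end{equation}

One bit is carried by a \emph{thread} of $T$ channel uses, in which Alice repeats either $0$ or $x$. Bob holds a control qutrit with basis $\ket0,\ket{\rm off},\ket{\rm on}$, initially in the state $\ket0$. Let $\ket1=(\ket{\rm off}+\ket{\rm on})/\sqrt2$ and $\vartheta=\pi/(2T)$. In each step he does the following.
\begin{enumerate}
\item He rotates the span of $\ket0$ and $\ket1$ by the angle $\vartheta$.
\item He coherently prepares $\psi_1$ on $R'P$ if the control is $\ket{\rm on}$, and $\psi_0$ otherwise. He sends $P$.
\item He applies $U$ to $R'B$ if the control is $\ket{\rm on}$, and then discards $R'B$.
\item He measures whether the control lies in the span of $\ket0$ and $\ket1$. If it does not, he abandons the thread and sends free probes in its remaining steps.
\end{enumerate}
At the end he declares the symbol $0$ if the thread is not abandoned and the control is found in $\ket1$. Otherwise he declares $x$.

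The scheme has $J=\lfloor n/T\rfloor$ threads, and Alice sends $0$ in the leftover uses. She encodes $m$ in the threads by a binary code of length $J$ and minimum distance at least $0.3J$. The Gilbert--Varshamov bound provides such a code with $\log M\gtrsim J$.

\textbf{Reliability analysis:} By Lemma~\ref{lem:dilation}, $\Omega:=V_0\psi_0=V_x\psi_0$. Suppose that Alice sends $y\in\{0,x\}$. On the branch that is not abandoned, steps 2--4 act as
\begin{equation}
\ket0\mapsto\ket0\otimes\Omega,\qquad\ket1\mapsto\ket1\otimes\gamma_y,\qquad\gamma_y=\tfrac12(\Omega+UV_y\psi_1),
\end{equation}
after which the second factor is discarded.

Let $y=0$. Projecting the discarded factor onto $\Omega$ gives the Kraus operator $\mathrm{diag}(1,\kappa)$ with $\kappa=\ip\Omega{\gamma_0}$. By \eqref{eq:uhlmann}, $T(1-\kappa)\lesssim c_0^2$. The $T$ rotations alone take $\ket0$ to $\ket1$. Inserting this Kraus operator after each rotation changes the final vector by at most $T(1-\kappa)$. We fix $c_0$ so that $T(1-\kappa)\le0.05$. Bob is then correct with probability at least $0.95^2>0.9$.

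Let $y=x$. We have $Y_x\Omega=0$ and $\|Y_xUV_x\psi_1\|^2=a$. Therefore $|\ip\Omega{UV_x\psi_1}|\le\sqrt{1-a}$, and
\[
\|\gamma_x\|^2\le\tfrac12\big(1+\sqrt{1-a}\big)\le1-a/4 .
\]
Let $r^2$ be the probability that the thread is not abandoned and the control is $\ket1$. Step 1 increases $r$ by at most $\vartheta$, by the triangle inequality. Steps 2--4 multiply $r$ by $\|\gamma_x\|\le1-a/8$. By induction, $r\le8\vartheta/a$ at all times. Bob's error probability is thus at most $64\vartheta^2/a^2\asymp T^{\theta-2}$.

For large $T$, the threads are therefore decoded wrongly with probability at most $0.1$ each, independently given $m$. As $J\to\infty$, fewer than $0.15J$ errors occur with probability tending to one. Hence $P_{\rm e}^{(b)}\to0$.

\textbf{Covertness analysis:} A click requires the symbol $x$ and the control state $\ket{\rm on}$. Each step therefore clicks with probability at most
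\begin{equation}\label{eq:mu}
\tfrac12r^2a\le32\vartheta^2/a=:\mu\asymp T^{-(4-\theta)/2}.
\end{equation}

Against a sharp warden, run the threads one after another and choose $T\asymp(n/\delta)^{2/(4-\theta)}$ so that $n\mu\le\delta$. With probability at least $1-\delta$ there is no click, so $P_{\rm e}^{(w)}\ge\frac12-\delta$. Since $J\asymp n/T\to\infty$, this proves \eqref{eq:achsharp}.

Against a noisy warden, clicks within a thread may be correlated, and we use the key to hide this. Divide time into $T$ frames of $J$ uses. In each frame, every thread makes one step, in an order given by an independent uniform permutation taken from the key. Let $\mathcal F_t$ consist of $m$, and of the thread labels and values of $Z$ for all uses before $t$.

Fix a frame. Let $q_j\in[0,1]$ be the probability that thread $j$ clicks in this frame, given $m$ and its own earlier clicks. Given $m$, the variables $q_j$ are independent of one another and of the permutations, and their means are at most $\mu$. If $i$ threads have yet to move in the frame at time $t$, then $P(Z_t\ne0\mid\mathcal F_t)$ is the average of their $q_j$. Its second moment is at most $\mu^2+\mu/i$. Lemma~\ref{lem:clicks} gives
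\begin{equation}
D(\bar\rho^n\|\rho_0^{\otimes n})\lesssim n\mu^2+T\mu(1+\log J).
\end{equation}
Choose $T\asymp(n/\delta)^{1/(4-\theta)}$ so that the first term contributes at most $\delta/2$. The second term tends to zero because $T\mu\lesssim T^{-1/2}$. This proves \eqref{eq:achnoisy}.
\end{IEEEproof}

\subsection{Converse}
We first turn Lemma~\ref{lem:main} into a bound on the information that Bob gains in one channel use.

\begin{lem}\label{lem:step}
Suppose that no symbol is linear. Let $A$ be a classical random variable that determines Alice's current symbol $X$, and let the state of $RP$ depend arbitrarily on $A$. If this channel use clicks with probability $q$, then
\begin{equation}
I(A;RB)-I(A;RP)\lesssim f(q).
\end{equation}
\end{lem}
\begin{IEEEproof}
Data processing gives $I(A;RB|X)\le I(A;RP|X)$. By the chain rule, it suffices to treat $A=X$. Let $\omega_x$ be the state of $RP$ given $X=x$, multiplied by $P(X=x)$. Put $\sigma=\sum_x\omega_x$ and $\sigma'=\sum_x\cN_x(\omega_x)$. By \eqref{eq:gaps}, $\Tr[Q_x\omega_x]\le\mu:=q/c$ for every $x\ne0$.

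If $\mu=0$, then $\cN_x(\omega_x)=\cN_0(\omega_x)$ for all $x$, and there is no gain. If $\mu>\frac12$, the bound $\log|\mathcal X|$ suffices. Otherwise let $\tau=\cN_0(\sigma)+\mu\sigma'$. Since $D(\sigma'\|\tau)\ge-\log\Tr\tau\geq-\mu$,
\begin{align*}
I(X;RB)-I(X;RP)&=\sum_x\big[D(\cN_x(\omega_x)\|\sigma')-D(\omega_x\|\sigma)\big]\\
&\le\mu+\sum_x\big[D(\cN_x(\omega_x)\|\tau)-D(\omega_x\|\sigma)\big].
\end{align*}
The term with $x=0$ is non-positive, by $\tau\succeq\cN_0(\sigma)$ and data processing. Lemma~\ref{lem:main} bounds the other terms, and $f(q/c)\lesssim f(q)$ by concavity.
\end{IEEEproof}

\begin{thm}[Converse]\label{thm:conv}
Suppose that the channel \eqref{eq:model} has a Zeno symbol and no linear symbol, and let $\theta$ be the least masking exponent. For all $n$,
\begin{align}
(1-\epsilon)\log M^*(n,\epsilon,\delta)-\log2&\lesssim\delta^{\frac1{4-\theta}}\,n^{\frac{3-\theta}{4-\theta}}&&\text{against a noisy warden},\label{eq:convnoisy}\\
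(1-\epsilon-2\delta)\log M^*(n,\epsilon,\delta)-\log2&\lesssim\delta^{\frac2{4-\theta}}\,n^{\frac{2-\theta}{4-\theta}}&&\text{against a sharp warden}.\label{eq:convsharp}
\end{align}
\end{thm}
\begin{IEEEproof}
Fix the key. Bob starts with no information about the message, and his own operations cannot increase it. Apply Lemma~\ref{lem:step} to each channel use with $A=m$, sum over the uses, and average over the key. Fano's inequality and the concavity of $f$ give
\begin{equation}\label{eq:fano}
(1-\epsilon)\log M-\log2\lesssim nf(\bar q).
\end{equation}
This holds for every channel without a linear symbol. Against a noisy warden, Lemma~\ref{lem:clicks} gives $\bar q\lesssim\sqrt{\delta/n}$. Since $f(\mu)=\mu^{2/(4-\theta)}$, we obtain \eqref{eq:convnoisy}.

Against a sharp warden, covertness bounds the probability of a click, but not the expected number of clicks. Let Willie test each output for membership in $\supp\rho_0$, and call a negative outcome an \emph{alarm}. Only clicks cause alarms. Each does so with probability at least
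\[
\lambda_0=\min_{x\ne0}\Tr[(I-\Pi_{\supp\rho_0})\rho_x]>0 .
\]
Covertness implies that the probability of at least one alarm is at most $2\delta$.

Consider a modified process in which Alice is told of the first alarm and sends $0$ afterwards. It agrees with the real process unless an alarm occurs, so Bob's error probability is at most $\epsilon+2\delta$. It has at most one alarm, so its average click probability satisfies $\lambda_0n\bar q\le2\delta$.

Now let $A$ consist of $m$ and the past alarm indicators. Given the key, $A$ determines the next symbol, so Lemma~\ref{lem:step} applies. Appending the next alarm indicator to $A$ increases $I(A;RB)$ by at most the entropy of that indicator. If the use clicks with probability $q$, this entropy is at most $q\log(e/q)\lesssim f(q)$. Hence \eqref{eq:fano} holds for the modified process with $\epsilon+2\delta$ in place of $\epsilon$, and \eqref{eq:convsharp} follows.
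\end{IEEEproof}

The same arguments give the optimal rate of interaction-free measurement.

\begin{cor}\label{cor:bit}
Let $x$ be a Zeno symbol. Consider all strategies that distinguish $T$ repetitions of $x$ from $T$ repetitions of $0$ with both error probabilities at most $0.1$. As $T\to\infty$, the least probability of at least one click under $x$ is $\Theta(T^{\theta_x/2-1})$.
\end{cor}
\begin{IEEEproof}
One thread achieves this order by \eqref{eq:mu}. Conversely, let the click probability be $p\le0.1$. Apply the last proof to the alphabet $\{0,x\}$ and a uniform bit, counting every click as an alarm. The modified process has error probability at most $0.2$, so it gives Bob a constant amount of information. Thus $1\lesssim T(p/T)^{2/(4-\theta_x)}$.
\end{IEEEproof}

\section{Special Cases}\label{sec:special}
\subsection{Constant rate covert communication}
If $x$ is linear, Bob can use a free probe and a fixed measurement whose outcome distributions under $0$ and $x$ differ. This gives a discrete memoryless channel of positive capacity on which no click ever occurs. Fano's inequality gives $(1-\epsilon)\log M\le n\log|\mathcal X|+\log2$. Hence $\log M^*=\Theta(n)$ against either warden.

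\subsection{$\Theta(\sqrt n\log n)$ and $\Theta(\sqrt n)$ covert communication}
\begin{thm}\label{thm:srl}
Suppose that the warden is noisy and that no symbol is linear or Zeno.
\begin{enumerate}
\item If some symbol is logarithmic, then $\log M^*(n,\epsilon,\delta)=\Theta(\sqrt n\log n)$.
\item If all symbols are regular and some $\cN_x\ne\cN_0$, then $\log M^*(n,\epsilon,\delta)=\Theta(\sqrt n)$.
\item If $\cN_x=\cN_0$ for all $x$, then $M^*(n,\epsilon,\delta)\le1/(1-\epsilon)$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
In case 3, Bob's output is independent of the message. The other upper bounds follow from \eqref{eq:fano} and $\bar q\lesssim\sqrt{\delta/n}$.

For the lower bounds, use $J=\lfloor n/b\rfloor$ blocks of length $b\asymp\sqrt{n/\delta}$, where $b$ is a power of two. Each construction below has the following properties, given $m$. The blocks are independent, and each has at most one click. A block clicks with probability at most $\frac12$, and each position clicks with probability at most $1/b$. It follows that $P(Z_t\ne0\mid m,Z_1,\ldots,Z_{t-1})\le2/b$. Lemma~\ref{lem:clicks} then gives $\delta$-covertness if the constant in $b$ is large enough.

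In case 2, the key selects a uniform position in each block and cancels the block with probability $\frac12$. Alice sends one code bit, as $0$ or $x$, in the selected position of each remaining block, and $0$ everywhere else. With a fixed probe and measurement, each block is one use of a fixed classical channel of positive capacity. Thus $\log M\gtrsim J$.

In case 1, we show that one block can convey one of $b-1$ values correctly with probability at least a constant $p>0$. This suffices. Take a uniformly random code of length $J$ over these values, and decode to a codeword that agrees with the output in at least $pJ/2$ places. The transmitted codeword qualifies with probability tending to one. Any other qualifies with probability at most $2^J(b-1)^{-pJ/2}$. Hence $\log M\gtrsim J\log b$.

Suppose that $x$ violates condition (ii) of Definition~\ref{def:types}. With a maximally entangled probe, the output of $\cN_x$ leaves the support of the output of $\cN_0$. Bob can therefore detect $x$ with constant probability and no false detections. Alice places a single $x$ at the position given by her value plus a uniform cyclic shift from the key. She omits it with probability $\frac12$.

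Suppose instead that $x$ violates (i) for unit vectors $v$ and $u\in F_x$. We adapt the single-photon reading scheme of Guha and Shapiro \cite{guha}. Since unitaries span all operators, there is a unitary $U$ on $B$ such that the numbers $z_y=\Tr[U\cN_y(\kb vu)]$ differ for $y=0$ and $y=x$. Bob prepares a uniform superposition of addresses $j\in\{1,\ldots,b\}$. Controlled on $j$, he sends $v$ in position $j$ and $u$ elsewhere, and applies $U$ to output $j$.

If Alice sends $y_1,\ldots,y_b$, the state of the address has off-diagonal entries $z_{y_j}\bar z_{y_l}/b$ and diagonal entries $1/b\ge|z_{y_j}|^2/b$. It therefore dominates $\kb zz$, where $z=(z_{y_j}/\sqrt b)_j$. Alice sends one of the $b-1$ non-constant rows of the Sylvester--Hadamard matrix, with $0$ for $+1$ and $x$ for $-1$. Measuring the address in the Hadamard basis returns her row with probability at least $|z_x-z_0|^2/4$. Only the addressed position can click, and half of the positions hold $x$, so the required click properties hold.
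\end{IEEEproof}

\subsection{No covert communication}
The impossibility result \cite[Th.~5]{bullock} extends to adaptive probing exactly when no symbol is linear or Zeno. Our proof uses an overlap argument of the kind in \cite{mitchison}.

\begin{thm}\label{thm:nogo}
Suppose that the warden is sharp and that no symbol is linear or Zeno. There is a constant $C$, depending only on the channel, such that every $\delta$-covert scheme of any blocklength has $P_{\rm e}^{(b)}\ge1-1/M-C\sqrt\delta$.
\end{thm}
\begin{IEEEproof}
Fix $m$ and $k$, and let $p$ be the probability of at least one click. Dilate Bob's operations to isometries. We run them on two unnormalized vectors $\Psi$ and $\Psi'$, which start equal and of unit norm. When the codeword symbol is $0$, both receive $V_0$. When it is $x\ne0$, $\Psi$ receives $(I-Y_x)V_x$ and $\Psi'$ receives $\Pi_{E_x}V_0$. Thus $\Psi$ is the branch of the transmission with no clicks, and $\Psi'$ is a branch of the run in which Alice is silent.

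By Lemma~\ref{lem:dilation}, the operator $V_x^\dagger(I-Y_x)\Pi_{E_x}V_0-I$ is annihilated by $\Pi_{F_x}$ on either side. A step with symbol $x$ therefore changes $\ip\Psi{\Psi'}$ by at most $2\|Q_x\Psi\|\,\|Q_x\Psi'\|$. Since $S_x=F_x$, \eqref{eq:gaps} shows that this step lowers $\|\Psi\|^2$ by at least $c\|Q_x\Psi\|^2$, and lowers $\|\Psi'\|^2$ by at least $c\|Q_x\Psi'\|^2$.

Let $o$ be the final value of $|\ip\Psi{\Psi'}|$. At the end, $\|\Psi\|^2=1-p$ and $\|\Psi'\|\ge o$. Summing over the steps and using the Cauchy--Schwarz inequality gives $1-o\lesssim\sqrt{p(1-o^2)}$, so $1-o\lesssim p$.

Bob's final states under transmission and under silence dominate the marginals of $\Psi$ and $\Psi'$, respectively. Their root fidelity is thus at least $o$, and their trace distance is $\lesssim\sqrt p$. Under silence his state does not depend on $m$, so he would guess $m$ with probability $1/M$. As in the proof of Theorem~\ref{thm:conv}, the average of $p$ over $m$ and $k$ is at most $2\delta/\lambda_0$. Jensen's inequality completes the proof.
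\end{IEEEproof}

\section{Discussion}\label{sec:discussion}
\subsection{Examples}
In each example $\mathcal X=\{0,1\}$, and the symbol $1$ places an absorber in front of $\cN_0$. The absorber measures whether the probe is the vacuum $\ket0$, clicks if it is not, and passes on $\ket0$ in either case. Thus $F_1$ is spanned by $\ket0$, and the symbol is not linear. In the first three examples the probe is a qubit.

\emph{No noise.} If $\cN_0$ is the identity, the environment is trivial and $\theta=0$. The throughput is $\Theta(n^{3/4})$ against a noisy warden and $\Theta(\sqrt n)$ against a sharp one.

\emph{Spontaneous excitation.} Let $\cN_0$ have Kraus operators $\sqrt{1-g}\kb00+\kb11$ and $\sqrt g\kb10$, with $0<g<1$. The diagonal of $\cC(\phi)$ is $\phi_{00}(1-g,g)+\phi_{11}(1,0)$, and $\cC(\kb00)$ has full rank. Every probe is therefore masked, and $d_1(\phi)\gtrsim\phi_{11}$. Hence $\theta=1$, and the two throughputs are $\Theta(n^{2/3})$ and $\Theta(n^{1/3})$. By Corollary~\ref{cor:bit}, the absorber can be detected in $T$ passes with absorption probability $\Theta(T^{-1/2})$, however close $g$ is to $1$.

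\emph{Loss.} Let $\cN_0$ have Kraus operators $\kb00+\sqrt{1-g}\kb11$ and $\sqrt g\kb01$, with $0<g<1$. Now $S_1=F_1$ and $\cN_0(\kb10)\ne0=\cN_1(\kb10)$, so the symbol is logarithmic. This example and the previous one differ only in the direction of the decay.

\emph{Infinitely many exponents.} Let the probe have levels $0,\ldots,d$, where $d\geq1$. Put $O_d=\kb dd$, and for $1\le j<d$ put
\[
O_j=\kb jj-\tfrac12\big(\kb{j-1}{j+1}+\kb{j+1}{j-1}\big).
\]
Let $\cN_0$ have Kraus operators $\ket{j,\pm}\otimes\sqrt{(I\pm O_j/2)/(2d)}$ for $1\leq j\leq d$. Its environment holds the outcome of a measurement with invertible effects. So every probe is masked, and $d_1(\phi)\asymp\max_j|\Tr[O_j\phi]|$.

The vector $\sum_jr^j\ket j$ has expectation $r^{2d}$ for $O_d$ and $0$ for the other $O_j$. Taking $r^{2d}\asymp s$ shows that $a_1(s)\gtrsim s^{1/d}$. Conversely, let $\phi$ be feasible in \eqref{eq:a} and put $y_j=\phi_{jj}+s$. Then $y_0\lesssim1$, $y_d\lesssim s$, and $y_j\lesssim\sqrt{y_{j-1}y_{j+1}}$ for $1\le j<d$. Thus $\log y_j+Cj^2$ is convex in $j$ for some constant $C$, which gives $y_j\lesssim s^{j/d}$. Hence $\theta=1/d$, and the two throughputs are
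\[
\Theta\big(n^{(3d-1)/(4d-1)}\big)\qquad\text{and}\qquad\Theta\big(n^{(2d-1)/(4d-1)}\big).
\]

\subsection{Bob restricted to independent probes}
Suppose that no symbol is linear. Let Bob prepare each probe and its own ancilla $R_t$ in a state that depends only on $t$ and the key. He may still measure all outputs jointly. Given the key, he then faces a product of classical-quantum channels, and his information is at most $\sum_tI(X_t;R_tB_t)$.

For each term, every $\omega_x$ in the proof of Lemma~\ref{lem:step} is a multiple of $\sigma$. The matrix $\alpha_y$ in Appendix~\ref{ap:main} is then $\xi$ times a number in $[0,1]$, so \eqref{eq:gain} is $\lesssim\mu\log(1/\mu)$. Against a noisy warden, the throughput is therefore $\mathcal O(\sqrt n\log n)$. Entanglement between each probe and an ancilla does not suffice for the Zeno laws, even with joint detection.

\subsection{Future Work}
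We have determined orders of growth. The corresponding covert capacities remain open, even for the noiseless absorber. Our scheme against a noisy warden uses $\mathcal O(n\log n)$ key bits, and we have not tried to minimize this. The laws are asymptotic statements about exact channels and ideal memory. Since any loss changes the type of the noiseless absorber, it would be useful to have bounds that are uniform in the loss and the blocklength. Finally, the model \eqref{eq:model} excludes wardens that couple coherently to the probe, or that see it while Alice is silent.

\appendices
\section{}\label{ap:basic}
\begin{IEEEproof}[Proof (Lemma~\ref{lem:dilation})]
Dilate $\cN_x$ by listing the Kraus operators of $\cN_x^0$ and $\cN_x^1$, and let $Y_x$ project onto the labels of the latter. Embed this environment and that of $V_0$ in a common space. The restrictions of the two isometries to $F_x$ dilate the same channel, so they differ by a unitary on the environment. Absorb this unitary into $V_x$ and $Y_x$. Free probes do not click, so $Y_xV_0\Pi_{F_x}=Y_xV_x\Pi_{F_x}=0$. This means that $Y_x\Pi_{E_x}=0$.
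\end{IEEEproof}

\begin{IEEEproof}[Proof (Lemma~\ref{lem:clicks})]
The lower bound is obtained as in \cite{bullock}. The average single-use marginal of $\bar\rho^n$ is $\tilde\rho=\rho_0+\bar q(\rho'-\rho_0)$, where $\rho'$ is a mixture of non-innocent states. All such mixtures are at a distance from $\rho_0$ that is bounded below. Subadditivity of entropy, convexity, and Pinsker's inequality give $D(\bar\rho^n\|\rho_0^{\otimes n})\ge nD(\tilde\rho\|\rho_0)\gtrsim n\bar q^{\,2}$.

For the upper bound, let $\bar\rho^t$ be the marginal on the first $t$ uses. Then $D(\bar\rho^n\|\rho_0^{\otimes n})=\sum_tD(\bar\rho^t\|\bar\rho^{t-1}\otimes\rho_0)$. The first $t-1$ systems can be prepared from $\mathcal F_t$. By data processing, term $t$ is at most $\EE\,D(\EE[\rho_{Z_t}|\mathcal F_t]\,\|\,\rho_0)$. Now use $D(\rho\|\rho_0)\le\Tr[(\rho-\rho_0)^2\rho_0^{-1}]$, which holds when $\supp\rho\subseteq\supp\rho_0$.
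\end{IEEEproof}

\section{}\label{ap:regular}
\begin{IEEEproof}[Proof (Lemma~\ref{lem:main}, regular symbols)]
Extend an orthonormal basis of $E_x$, indexed by a set $\mathcal I$, to a basis of $\cH_E$. Let $A_e$ and $B_e$ be the resulting Kraus operators of $V_0$ and $V_x$. Then $A_e\Pi_{F_x}=B_e\Pi_{F_x}$. By the definition of $E_x$, these operators vanish for $e\notin\mathcal I$ and are linearly independent for $e\in\mathcal I$.

Condition (i) says that $\sum_{e\in\mathcal I}(B_e-A_e)\kb vuA_e^\dagger=0$ for all $v$ and all $u\in F_x$. Linear independence gives $B_e=A_e$ for $e\in\mathcal I$. For $e\notin\mathcal I$, condition (ii) expresses $B_e$ as a combination of the $A_{e'}$. Multiplying by $\Pi_{F_x}$ shows that only indices $e'\notin\mathcal I$ occur.

Thus $\cN_0=\mathcal A+\mathcal B_0$ and $\cN_x=\mathcal A+\mathcal B_x$, where $\mathcal A$ collects the indices in $\mathcal I$. The map $C\mathcal B_0-\mathcal B_x$ is completely positive for some constant $C\ge1$, and $\Tr\mathcal B_x(\omega)\le\Tr[Q_x\omega]\le\mu$. Since $\tau\succeq\mathcal A(\sigma)+C^{-1}\mathcal B_x(\sigma)$,
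\[
D(\cN_x(\omega)\|\tau)\le D(\mathcal A(\omega)\|\mathcal A(\sigma))+D(\mathcal B_x(\omega)\|\mathcal B_x(\sigma))+\mu\log C\le D(\omega\|\sigma)+\mu\log C .
\]
The first inequality uses joint convexity. The second is data processing for the channel $\mathcal A\oplus\mathcal B_x$.
\end{IEEEproof}

\section{}\label{ap:main}
\begin{IEEEproof}[Proof (Lemma~\ref{lem:main}, logarithmic and Zeno symbols)]
We drop the subscript $x$ from $F,E,S,Q,d,a$ and $\theta$. The idea is to split the change in QRE into a first-order gain and a non-negative loss. We then show that a large gain would produce a well-masked probe, unless the loss is also large.

\textbf{Step 1: a variational formula.}
Let $\omega=\sum_i\omega_i\kb{u_i}{u_i}$ and $\sigma=\sum_j\sigma_j\kb{v_j}{v_j}$ be any positive semi-definite operators, with sums over positive eigenvalues. For $y\in\mathbb R$, define
\[
H_y(\omega,\sigma)=\sum_{i,j}\frac{\omega_i\sigma_j}{e^y\omega_i+\sigma_j}\,|\ip{v_j}{u_i}|^2 .
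\]
If $\supp\omega\subseteq\supp\sigma$, integrating term by term gives
\begin{equation}\label{eq:integral}
D(\omega\|\sigma)=\int_{\mathbb R}\Big(\frac{\Tr\omega}{1+e^y}-H_y(\omega,\sigma)\Big)dy .
\end{equation}
Let $\xi$ and $\zeta$ be possibly rectangular matrices with $\xi\xi^\dagger=\omega$ and $\zeta\zeta^\dagger=e^{-y}\sigma$. For every matrix $K$ of compatible size,
\begin{equation}\label{eq:var}
H_y(\omega,\sigma)\ge2\re\ip\xi{\zeta K}-\|\zeta K\|^2-\|\xi K^\dagger\|^2 .
\end{equation}
When $\xi$ and $\zeta$ are the positive square roots, this follows by completing the square in each entry $\bra{v_j}K\ket{u_i}$. Equality then holds for
\begin{equation}\label{eq:K}
K_y=\sum_{i,j}\frac{\ip{v_j}{u_i}\,\kb{v_j}{u_i}}{2\cosh\big(\frac12(\log\sigma_j-\log\omega_i-y)\big)}=\int_{\mathbb R}\frac{(e^{-y}\sigma)^{\mathrm ir}\,\omega^{-\mathrm ir}}{2\cosh\pi r}\,dr ,
\end{equation}
where powers are taken on the supports. The integral shows that $\|K_y\|_\infty\le\frac12$.

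In general, $\xi=\sqrt\omega\,U$ and $\zeta=\sqrt{e^{-y}\sigma}\,U'$ for partial isometries $U$ and $U'$. Passing to the square roots and replacing $K$ by $U'KU^\dagger$ does not decrease the right side of \eqref{eq:var}, which proves the general case. Padding an optimal $K$ with zeros also shows that $H_y$ is non-decreasing in its second argument.

\textbf{Step 2: norm bounds.}
From now on, $\omega$ and $\sigma$ are as in the lemma. Put
\[
\xi=\sqrt\omega,\quad\zeta_y=\sqrt{e^{-y}\sigma},\quad\alpha_y=\zeta_yK_y,\quad\beta_y=\xi K_y^\dagger,\quad
\tilde\alpha_y=\begin{cases}\alpha_y,&y\ge0,\\ \alpha_y-\xi,&y<0.\end{cases}
\]
Let $p_{ij}=\omega_i|\ip{v_j}{u_i}|^2$, $r_{ij}=\sigma_j/\omega_i$ and $t=e^y$. The entries of $\alpha_y$, $\alpha_y-\xi$ and $\beta_y^\dagger$ between $v_j$ and $u_i$ have squared moduli
\[
\frac{p_{ij}r_{ij}^2}{(r_{ij}+t)^2},\qquad\frac{p_{ij}t^2}{(r_{ij}+t)^2},\qquad\frac{p_{ij}r_{ij}t}{(r_{ij}+t)^2},
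\]
respectively. The first and third are at most $p_{ij}r_{ij}/t$. The second and third are at most $p_{ij}t/r_{ij}$. We have $\sum p_{ij}r_{ij}\le\Tr\sigma\le1$. Since $\omega\preceq\sigma$, we also have $\sum p_{ij}/r_{ij}=\Tr[\omega^2\sigma^{-1}]\le1$. Together with $\|K_y\|_\infty\le\frac12$, this gives
\begin{equation}\label{eq:norms}
\|\tilde\alpha_y\|,\ \|\beta_y\|\le e^{-|y|/2},\qquad\|Q\xi\|,\ \|Q\beta_y\|\le\sqrt\mu .
\end{equation}
Differentiating the entries in $y$ gives $\|\dot\alpha_y\|\le\|\alpha_y\|$ and $\|\dot\beta_y\|\le\|\beta_y\|$.

\textbf{Step 3: gain and loss.}
Let $\Gamma=V_x^\dagger V_0-I$. By Lemma~\ref{lem:dilation}, $\Gamma=Q\Gamma Q$ and $\|\Gamma\|_\infty\le2$. Define
\[
g_y=H_y(\cN_x(\omega),\cN_0(\sigma))-H_y(\omega,\sigma)-2\re\ip\xi{\Gamma\alpha_y}.
\]
Let $h$ be a Hermitian operator on $\cH_E$, and let $L$ be any operator on $RP$. Put $\lambda=\zeta_yL$ and $\nu=\xi L^\dagger$. Let $A_e$ and $B_e$ be the Kraus operators of $V_0$ and $V_x$. Apply \eqref{eq:var} to $\cN_x(\omega)$ and $\cN_0(\sigma)$, using the block rows $(B_e\xi)_e$ and $(A_e\zeta_y)_e$ as factors, and the block matrix $(\delta_{ee'}K_y-h_{e'e}L)_{e,e'}$ as $K$. The right side of \eqref{eq:var} becomes
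\[
2\re\ip{V_x\xi}{V_0\alpha_y-hV_0\lambda}-\|V_0\alpha_y-hV_0\lambda\|^2-\|V_x\beta_y-hV_x\nu\|^2 .
\]
Expanding, and using $H_y(\omega,\sigma)=2\re\ip\xi{\alpha_y}-\|\alpha_y\|^2-\|\beta_y\|^2$, we obtain
\begin{equation}\label{eq:test}
g_y\ge2\re\ip{V_0\alpha_y-V_x\xi}{hV_0\lambda}+2\re\ip{V_x\beta_y}{hV_x\nu}-\|hV_0\lambda\|^2-\|hV_x\nu\|^2 .
\end{equation}
Taking $h=0$ shows that $g_y\ge0$. Let $\ell=2\log(1/\mu)$, and define the loss $\Lambda=\int_{-\ell}^\ell g_y\,dy$.

By \eqref{eq:integral}, the quantity to be bounded is
\[
\Delta:=D(\cN_x(\omega)\|\tau)-D(\omega\|\sigma)=\int_{\mathbb R}\big[H_y(\omega,\sigma)-H_y(\cN_x(\omega),\tau)\big]dy .
\]
For $y>\ell$, the integrand is at most $H_y(\omega,\sigma)\le e^{-y}$. For $y<-\ell$, use $\tau\succeq\mu\cN_x(\omega)$ to get $H_y(\cN_x(\omega),\tau)\ge\frac{\mu}{e^y+\mu}\Tr\omega$. Since $H_y(\omega,\sigma)\le\Tr\omega$, the integrand is then at most $e^y/\mu$. These two ranges contribute at most $\mu^2+\mu$. For $|y|\le\ell$, use $\tau\succeq\cN_0(\sigma)$. Altogether,
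\begin{equation}\label{eq:gain}
\Delta\le2\mu-\Lambda+4\sqrt\mu\int_{-\ell}^\ell\|Q\alpha_y\|\,dy .
\end{equation}

\textbf{Step 4: unmasked components.}
Take $h=I-\Pi_E$ and $L=K_y$ in \eqref{eq:test}. Since $hV_x\Pi_F=0$, we have $\|hV_x\xi\|\le\sqrt\mu$. Hence
\[
g_y\ge\|hV_0\alpha_y\|^2-2\sqrt\mu\,\|hV_0\alpha_y\|\ge\tfrac12\|hV_0\alpha_y\|^2-2\mu .
\]
By \eqref{eq:gaps} and $I-\Pi_S\preceq Q$,
\begin{equation}\label{eq:unmasked}
\|(I-\Pi_S)\alpha_y\|+\|(I-\Pi_S)\tilde\alpha_y\|\lesssim\sqrt{g_y+\mu}.
\end{equation}
If $x$ is logarithmic, then $I-\Pi_S=Q$. In that case \eqref{eq:unmasked} gives $4\sqrt\mu\,\|Q\alpha_y\|-g_y\lesssim\mu$, and \eqref{eq:gain} gives $\Delta\lesssim\mu\ell$, as required. From here on, $x$ is Zeno.

\textbf{Step 5: a probe that the environment can hardly see.}
Let $\pi(y)=e^{y/4}/8$ for $y\ge0$ and $\pi(y)=e^{-y/4}$ for $y<0$. Define an operator on $P$ by
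\[
\Phi=\int_{-\ell}^\ell\pi(y)\,\Tr_R[\tilde\alpha_y\tilde\alpha_y^\dagger]\,dy\succeq0 .
\]
By \eqref{eq:norms}, $\Tr\Phi\le3$. We claim that
\begin{equation}\label{eq:claim}
d(\Phi)\lesssim\eta:=\sqrt{\Lambda+\mu}.
\end{equation}

Let $h$ be any Hermitian operator with $\|h\|\le\eta$. Put $h_0=V_0^\dagger hV_0$ and $h_x=V_x^\dagger hV_x$. Note that $\Pi_Fh_x\Pi_F=\Pi_Fh_0\Pi_F$. We integrate \eqref{eq:test} over $[-\ell,\ell]$ with this $h$ and the following choice of $L$.

For $y\ge0$, let $w(y)=e^{y/4}-1$ and $L=(\dot w-w/2)K_y+w\dot K_y$. Since $\dot\zeta_y=-\zeta_y/2$,
\[
\lambda_y=\frac{d}{dy}(w\alpha_y),\qquad\nu_y=(\dot w-w/2)\beta_y+w\dot\beta_y .
\]
For $y<0$, let $K_y^0=\zeta_y^{-1}\xi$ and $L=e^{-y/4}(K_y-K_y^0)$. Since $\omega\preceq\sigma$, we have $\zeta_yK_y^0=\xi$ and $\|K_y^0\|_\infty\le e^{y/2}$. Thus
\[
\lambda_y=e^{-y/4}\tilde\alpha_y,\qquad\nu_y=e^{-y/4}\big(\beta_y-\xi(K_y^0)^\dagger\big),\qquad\|Q\nu_y\|\le2\sqrt\mu\,e^{-y/4}.
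\]
In both ranges, Step 2 gives $\|\lambda_y\|,\|\nu_y\|\lesssim e^{-|y|/4}$. In the rest of this step, $\mathcal O(\eta^2)$ denotes a quantity whose modulus is $\lesssim\eta^2$, and we use $\sqrt\mu\le\eta$ throughout. The last two terms of \eqref{eq:test} integrate to $\mathcal O(\eta^2)$.

Consider the first term of \eqref{eq:test}. Since $\|V_x\xi-V_0\xi\|\le2\sqrt\mu$, replacing it by $2\re\ip{\alpha_y-\xi}{h_0\lambda_y}$ changes its integral by $\mathcal O(\eta^2)$. For $y<0$, the new expression equals $2\pi(y)\ip{\tilde\alpha_y}{h_0\tilde\alpha_y}$. For $y\ge0$, integration by parts and $w(0)=0$ give
\[
\int_0^\ell\re\ip{\alpha_y-\xi}{h_0\lambda_y}\,dy=\int_0^\ell\frac{\dot w}2\ip{\alpha_y}{h_0\alpha_y}\,dy+w(\ell)\re\ip{\tfrac12\alpha_\ell-\xi}{h_0\alpha_\ell}.
\]
Here $\dot w/2=\pi$. The boundary term is $\mathcal O(\eta^2)$ because $w(\ell)\|\alpha_\ell\|\le e^{-\ell/4}=\sqrt\mu$. So the first term integrates to $2\Tr[h_0\Phi]+\mathcal O(\eta^2)$.

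Consider the second term of \eqref{eq:test}. For $y\ge0$, integration by parts gives
\[
\int_0^\ell\re\ip{\beta_y}{h_x\nu_y}\,dy=\int_0^\ell\frac{\dot w-w}2\ip{\beta_y}{h_x\beta_y}\,dy+\frac{w(\ell)}2\ip{\beta_\ell}{h_x\beta_\ell},
\]
and the boundary term is again $\mathcal O(\eta^2)$. In the integral on the right, replace $\beta_y$ by $\Pi_F\beta_y$. For $y<0$, replace $\beta_y$ and $\nu_y$ in $\ip{\beta_y}{h_x\nu_y}$ by $\Pi_F\beta_y$ and $\Pi_F\nu_y$. By \eqref{eq:norms} and the bound on $\|Q\nu_y\|$, each replacement changes the integrand by $\lesssim\eta\sqrt\mu\,e^{-|y|/4}$. After these replacements, $h_x$ can be exchanged for $h_0$. So the second term integrates to $-2\Tr[h_0\Phi']+\mathcal O(\eta^2)$, where $\Phi'$ is a Hermitian operator supported on $F$ that does not depend on $h$.

We have shown that $2\Tr[h\,\cC(\Phi-\Phi')]\le\Lambda+\mathcal O(\eta^2)$ whenever $\|h\|\le\eta$. Maximizing over $h$ gives $\eta\|\cC(\Phi-\Phi')\|\lesssim\eta^2$, which proves \eqref{eq:claim}.

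\textbf{Step 6: conclusion.}
Let $\Phi_S=\Pi_S\Phi\Pi_S$. By \eqref{eq:norms}, \eqref{eq:unmasked} and the Cauchy--Schwarz inequality,
\[
\|\Phi-\Phi_S\|_1\le2\int_{-\ell}^\ell\pi(y)\|\tilde\alpha_y\|\,\|(I-\Pi_S)\tilde\alpha_y\|\,dy\lesssim\int_{-\ell}^\ell e^{-|y|/4}\sqrt{g_y+\mu}\,dy\lesssim\eta .
\]
Hence $\Phi_S/3$ is feasible in \eqref{eq:a} for some $s\lesssim\eta$. If $\eta\le1$, it follows that $\Tr[Q\Phi]\lesssim\eta^\theta+\eta\lesssim\eta^\theta$. If $\eta>1$, the same bound follows from $\Tr\Phi\le3$. Since $1/\pi$ is integrable over $\mathbb R$,
\[
\int_{-\ell}^\ell\|Q\alpha_y\|\,dy\le\ell\sqrt\mu+\Big(\int_{\mathbb R}\frac{dy}{\pi(y)}\Big)^{1/2}\Tr[Q\Phi]^{1/2}\lesssim\ell\sqrt\mu+(\Lambda+\mu)^{\theta/4}.
\]
Substituting in \eqref{eq:gain}, we find a constant $C$ such that
\[
\Delta\le C\mu\ell+\sup_{z>0}\big(C\sqrt\mu\,z^{\theta/4}-z\big)\lesssim\mu\ell+\mu^{2/(4-\theta)}.
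\]
Finally, $\mu\ell\lesssim\mu^{2/3}\le\mu^{2/(4-\theta)}$, which proves the lemma.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{bash13} B.~A. Bash, D.~Goeckel, and D.~Towsley, ``Limits of reliable communication with low probability of detection on AWGN channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~9, 2013.
\bibitem{bloch16} M.~R. Bloch, ``Covert communication over noisy channels: A resolvability perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~5, 2016.
\bibitem{wang16} L.~Wang, G.~W. Wornell, and L.~Zheng, ``Fundamental limits of communication with low probability of detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, 2016.
\bibitem{bullock} M.~S. Bullock, A.~Sheikholeslami, M.~Tahmasbi, R.~C. Macdonald, S.~Guha, and B.~A. Bash, ``Fundamental limits of covert communication over classical-quantum channels,'' arXiv:1601.06826.
\bibitem{wangcq} L.~Wang, ``Optimal throughput for covert communication over a classical-quantum channel,'' arXiv:1603.05823.
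\bibitem{gagatsos} C.~N. Gagatsos, M.~S. Bullock, and B.~A. Bash, ``Covert capacity of bosonic channels,'' arXiv:2002.06733.
\bibitem{zlotnick} E.~Zlotnick, B.~A. Bash, and U.~Pereg, ``Entanglement-assisted covert communication via qubit depolarizing channels,'' arXiv:2305.05477.
\bibitem{pirandola} S.~Pirandola, ``Quantum reading of a classical digital memory,'' \emph{Phys. Rev. Lett.}, vol.~106, 090504, 2011.
\bibitem{das} S.~Das and M.~M. Wilde, ``Quantum reading capacity: General definition and bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, 2019.
\bibitem{tahmasbi} M.~Tahmasbi and M.~R. Bloch, ``On covert quantum sensing and the benefits of entanglement,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~2, no.~1, 2021.
\bibitem{ev} A.~C. Elitzur and L.~Vaidman, ``Quantum mechanical interaction-free measurements,'' \emph{Found. Phys.}, vol.~23, 1993.
\bibitem{kwiat} P.~Kwiat, H.~Weinfurter, T.~Herzog, A.~Zeilinger, and M.~A. Kasevich, ``Interaction-free measurement,'' \emph{Phys. Rev. Lett.}, vol.~74, 4763, 1995.
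\bibitem{salih} H.~Salih, Z.-H. Li, M.~Al-Amri, and M.~S. Zubairy, ``Protocol for direct counterfactual quantum communication,'' \emph{Phys. Rev. Lett.}, vol.~110, 170502, 2013.
\bibitem{linlin} C.~Y.-Y. Lin and H.-H. Lin, ``Upper bounds on quantum query complexity inspired by the Elitzur--Vaidman bomb tester,'' \emph{Theory Comput.}, vol.~12, 2016.
\bibitem{mitchison} G.~Mitchison and S.~Massar, ``Absorption-free discrimination between semitransparent objects,'' \emph{Phys. Rev. A}, vol.~63, 032105, 2001.
\bibitem{wildfeuer} C.~F. Wildfeuer, ``Counterfactual quantum sensing: What interaction-free measurement can and cannot buy,'' arXiv:2607.25699.
\bibitem{hw} M.~Hasen\"ohrl and M.~M. Wolf, ``\,`Interaction-free' channel discrimination,'' \emph{Ann. Henri Poincar\'e}, vol.~23, 2022.
\bibitem{bhls} C.~H. Bennett, A.~W. Harrow, D.~W. Leung, and J.~A. Smolin, ``On the capacities of bipartite Hamiltonians and unitary gates,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~8, 2003.
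\bibitem{kosaki} H.~Kosaki, ``Relative entropy of states: A variational expression,'' \emph{J. Operator Theory}, vol.~16, 1986.
\bibitem{carlen} E.~A. Carlen and A.~Vershynina, ``Recovery map stability for the data processing inequality,'' \emph{J. Phys. A}, vol.~53, 035204, 2020.
\bibitem{beny} C.~B\'eny and O.~Oreshkov, ``General conditions for approximate quantum error correction and near-optimal recovery channels,'' \emph{Phys. Rev. Lett.}, vol.~104, 120501, 2010.
\bibitem{zhou} S.~Zhou and L.~Jiang, ``Asymptotic theory of quantum channel estimation,'' \emph{PRX Quantum}, vol.~2, 010343, 2021.
\bibitem{sturm} J.~F. Sturm, ``Error bounds for linear matrix inequalities,'' \emph{SIAM J. Optim.}, vol.~10, no.~4, 2000.
\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd~ed. Springer, 2006.
\bibitem{guha} S.~Guha and J.~H. Shapiro, ``Reading boundless error-free bits using a single photon,'' \emph{Phys. Rev. A}, vol.~87, 062306, 2013.
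\end{thebibliography}
\end{document}
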